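# A Strong Convergence Dichotomy for Gradient Methods with Selection Technique for the Multiple-Sets Split Equality Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The gradient method with selection technique for the multiple-sets split equality problem pairs each set $C_i$ with a set $Q_j$. The problem does not depend on this pairing, but the iterates do. We ask whether the pairing can decide strong convergence. At a single initial point it can. For convergence from all initial points it cannot, because every consistent problem is of one of two types. In the first, the method converges strongly for every pairing, every initial point and every relaxation sequence in a compact subset of $(0,4)$. So do the gradient method without selection and the cyclic projection method, with their usual constant step sizes. In the second, once the parameter bounds are fixed, all these methods fail to converge strongly on a common open ball of initial points, which can be found near any solution. In particular, cyclic, averaged and remotest projections converge strongly from all initial points for exactly the same finite families of intersecting closed convex sets. We characterize the type by a local condition at any one solution, and we construct a problem whose type changes when one unknown is rescaled.

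**Keywords:** multiple-sets split equality problem; selection technique; strong convergence; projection methods

## 1. Introduction

Split feasibility problems [1] and split equality problems [2] model inverse problems whose constraints lie in different spaces. Let $H_1,H_2,H_3$ be real Hilbert spaces, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. Let $C_1,\dots,C_t\subseteq H_1$ and $Q_1,\dots,Q_t\subseteq H_2$ be closed convex sets, where a shorter list is filled up with copies of the whole space. The multiple-sets split equality problem (MSSEP) is to

$$\text{find } x\in\bigcap_{i=1}^t C_i,\quad y\in\bigcap_{j=1}^t Q_j\quad\text{with}\quad Ax=By. \tag{1}$$

Throughout, we assume that its solution set $\Omega$ is nonempty.

Write $w=(x,y)\in H=H_1\times H_2$ and $Gw=Ax-By$. A permutation $\pi$ of $\{1,\dots,t\}$, which we call a *pairing*, gives the sets

$$S_i=C_i\times Q_{\pi(i)},$$

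and $\Omega=\ker G\cap\bigcap_iS_i$. Two standard methods for this formulation are the gradient method

$$w_{n+1}=w_n-\gamma\Big(\sum_{i=1}^t\alpha_i(w_n-P_{S_i}w_n)+G^*Gw_n\Big), \tag{2}$$

where $\alpha_i>0$ and $0<\gamma<2/(\sum_i\alpha_i+\|G\|^2)$, and the cyclic method

$$w_{n+1}=P_{S_t}\cdots P_{S_1}(w_n-\gamma G^*Gw_n), \tag{3}$$

where $\gamma>0$ and $\gamma\|G\|^2<2$.

Tian, Jiang and Shi [3] keep only the remotest set $S_i$ in (2) and use a self-adaptive step size; see also Yao, Postolache and Zhu [4]. Their method is Algorithm 1 below, and they prove that it converges weakly. They take $\pi$ to be the identity. Since the numbering of the sets is arbitrary, one problem gives $t!$ versions of their method. This suggests the following question.

*Can Algorithm 1 converge strongly under one pairing and fail to do so under another?*

Strong convergence of projection methods is known under regularity or interior point conditions [5], under symmetry [6,7], and for certain cones [8]. It can fail for the proximal point method [9] and for alternating projections [10]. Bauschke, Matoušková and Reich [11] used the example in [10] to show that averaged projections can fail too. Borodin and Kopecká [12] compared cyclic and remotest projections onto subspaces, where both always converge strongly. To our knowledge, no earlier result says that strong convergence of one of these methods on an arbitrary family of convex sets implies strong convergence of another on the same family.

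The closest general principle is the asymptotic equivalence theory of Passty [13] and of Alvarez and Peypouquet [14]. It transfers convergence between Lipschitz evolution systems whose orbits approximate each other at equal times. Algorithm 1 is discontinuous, and its versions need not move at the same speed. We keep from that theory the idea of restarting one method at a late iterate of another, but we compare the two at *comparable residuals* instead of equal times. This is in the spirit of Moreau's sweeping process [15].

We prove that strong convergence from all initial points is the same property for Algorithm 1 under all pairings, for (2) and for (3) (Theorem 1 and Corollary 1). This property is determined by the data near any one solution (Theorem 2). The equivalence has two limits: it does not survive a rescaling of $y$ (Theorem 3), and it does not hold for an individual initial point (Section 4).

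Section 2 collects the tools. Section 3 contains the main results, Section 4 gives an explicit example, and Section 5 concludes.

## 2. Preliminaries

We write $P_S$ for the metric projection onto a nonempty closed convex set $S$, and $d(w,S)$ for the distance from $w$ to $S$.

**Lemma 1.** *For all $w,v\in H$,*

*(i) $\langle w-P_Sw,w-v\rangle\ge d(w,S)^2-d(w,S)\,d(v,S)$;*

*(ii) $\|P_Sw-v\|^2\le\|w-v\|^2-d(w,S)^2+2\,d(w,S)\,d(v,S)$.*

**Proof.** Write $w-v=(w-P_Sw)+(P_Sw-P_Sv)+(P_Sv-v)$ and use $\langle w-P_Sw,P_Sw-P_Sv\rangle\ge0$. This gives (i). Expanding the square gives (ii). □

**Lemma 2** ([5]). *Suppose that $\|w_{n+1}-z\|\le\|w_n-z\|$ for all $n$ and all $z\in\Omega$. Then $d(w_n,\Omega)$ is nonincreasing, and $\{w_n\}$ converges strongly to a point of $\Omega$ if and only if $d(w_n,\Omega)\to0$.*

**Lemma 3** ([10]). *There are a closed hyperplane $E\subset\ell^2$ through the origin, a closed convex cone $K\subset\ell^2$ and a unit vector $u_0$ such that $\{(P_KP_E)^nu_0\}$ does not converge strongly.*

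We measure infeasibility by the residual

$$\rho(w)=\Big(\max_id(x,C_i)^2+\max_jd(y,Q_j)^2+\|Gw\|^2\Big)^{1/2}.$$

It is convex and Lipschitz continuous, it vanishes exactly on $\Omega$, and it does not involve $\pi$. For every pairing,

$$\tfrac12\rho(w)^2\le\max_id(w,S_i)^2+\|Gw\|^2\le\rho(w)^2. \tag{4}$$

By convexity,

$$\rho(z+\theta(w-z))\le\theta\rho(w)\qquad(z\in\Omega,\ 0\le\theta\le1). \tag{5}$$

We also use the identity

$$\|u'-v\|^2-\|u-v\|^2=\|u'-z\|^2-\|u-z\|^2+2\langle u-u',v-z\rangle. \tag{6}$$

## 3. Main Results

We first state the method of [3] for an arbitrary pairing.

> **Algorithm 1: Gradient method with selection technique**
>
> Fix $\pi$, $w_0\in H$, and numbers $\lambda_n$ with $\inf_n\lambda_n>0$ and $\lambda_n\le\bar\lambda<4$. Let $i(n)$ be any index maximizing $d(w_n,S_i)$, and put
> $$\xi_n=w_n-P_{S_{i(n)}}w_n+G^*Gw_n.$$
> If $\xi_n=0$, stop. Otherwise, put
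> $$w_{n+1}=w_n-\tau_n\xi_n,\qquad \tau_n=\lambda_n\frac{d(w_n,S_{i(n)})^2+\|Gw_n\|^2}{2\|\xi_n\|^2}.$$

The algorithm stops only at a solution ([3], Remark 1). In that case we continue the run as a constant sequence.

The next definition describes what Algorithm 1, (2) and (3) have in common.

**Definition 1.** Let $\kappa\ge1$. A sequence $\{w_n\}$ is a *$\kappa$-sequence* if $\rho(w_n)\to0$ and there are numbers $s_n\ge0$ such that

$$\|w_{n+1}-v\|^2\le\|w_n-v\|^2-s_n\big(\rho(w_n)-\kappa\rho(v)\big)\qquad\text{for all }v\in H,\ n\ge0. \tag{7}$$

Taking $v\in\Omega$ shows that Lemma 2 applies to every $\kappa$-sequence. Hence such a sequence converges strongly if and only if $d(w_n,\Omega)\to0$. We will also use (7) at points $v$ that are not solutions.

**Lemma 4.** *Every run of Algorithm 1 is a $\kappa$-sequence with $\kappa=4\sqrt2/(4-\bar\lambda)$. Every run of (2) or (3) is a $\kappa$-sequence, with $\kappa$ independent of $\pi$ and $w_0$.*

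**Proof.** For weights $\alpha_i\ge0$, put $L=\sum_i\alpha_i+\|G\|^2$ and

$$h(w)=\Big(\sum_i\alpha_id(w,S_i)^2+\|Gw\|^2\Big)^{1/2},\qquad \xi(w)=\sum_i\alpha_i(w-P_{S_i}w)+G^*Gw.$$

Lemma 1(i) and the Cauchy–Schwarz inequality give

$$\langle\xi(w),w-v\rangle\ge h(w)\big(h(w)-h(v)\big),\qquad\|\xi(w)\|^2\le Lh(w)^2.$$

In step $n$ of Algorithm 1, take weight $1$ at $i(n)$ and weight $0$ elsewhere. Then $\tau_n\ge\lambda_n/(2L)$. For (2), take the given weights, $\tau_n=\gamma$ and $\bar\lambda=2\gamma L<4$. In both cases the $\tau_n$ are bounded away from zero, and $\tau_n\|\xi(w_n)\|^2\le\frac{\bar\lambda}2h(w_n)^2$. Therefore

$$\|w_{n+1}-v\|^2\le\|w_n-v\|^2-\tau_nh(w_n)\Big[\big(2-\tfrac{\bar\lambda}2\big)h(w_n)-2h(v)\Big].$$

By (4), $h(w_n)\ge a\rho(w_n)$ and $h\le b\rho$, with constants $0<a\le b$. For Algorithm 1 we may take $a=1/\sqrt2$ and $b=1$. For (2) the constants depend only on the weights. Thus (7) holds with

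$$s_n=a\big(2-\tfrac{\bar\lambda}2\big)\tau_nh(w_n),\qquad\kappa=\frac{4b}{a(4-\bar\lambda)}.$$

After a stop, take $s_n=0$. Summing (7) with $v\in\Omega$ gives $\sum_n\rho(w_n)^2<\infty$.

For (3), let $w^1=w_n-\gamma G^*Gw_n$ and $w^{i+1}=P_{S_i}w^i$. Put $\delta_0=\|Gw_n\|$, $\delta_i=d(w^i,S_i)$ for $1\le i\le t$, and $\Delta_n=\sum_{i=0}^t\delta_i$. Then

$$\|w^1-v\|^2\le\|w_n-v\|^2-\gamma(2-\gamma\|G\|^2)\delta_0^2+2\gamma\delta_0\rho(v).$$

Adding Lemma 1(ii) for the $t$ projections, we obtain

$$\|w_{n+1}-v\|^2\le\|w_n-v\|^2-c_1\Delta_n^2+c_2\Delta_n\rho(v).$$

Moreover,

$$d(w_n,S_i)\le\|w_n-w^{i+1}\|\le\gamma\|G\|\delta_0+\delta_1+\dots+\delta_i,$$

so $\rho(w_n)\le c_3\Delta_n$ by (4). The positive constants $c_1,c_2,c_3$ depend only on $t$, $\gamma$ and $\|G\|$. Hence (7) holds with $s_n=c_1\Delta_n/c_3$ and $\kappa=\max\{1,c_2c_3/c_1\}$. Taking $v\in\Omega$ gives $\Delta_n\to0$, so $\rho(w_n)\to0$. □

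The second definition involves only the sublevel sets of $\rho$.

**Definition 2.** Let $z\in\Omega$. A bounded sequence $\{u_n\}$ is an *almost normal path at $z$* if there are positive numbers $\varepsilon_n\to0$, called its levels, such that $\rho(u_n)\le\varepsilon_n$ and $\sum_n\sigma_n<\infty$, where

$$\sigma_n=\sup\big\{\langle u_n-u_{n+1},v-z\rangle:\ \|v-z\|\le1,\ \rho(v)\le\varepsilon_n\big\}\ge0.$$

**Remark 1.** By (5), such a path can be shrunk. For $0<\theta\le1$, the sequence $z+\theta(u_n-z)$ is again an almost normal path at $z$, with the same levels. It converges strongly exactly when $\{u_n\}$ does.

**Lemma 5.** *A $\kappa$-sequence that does not meet $\Omega$ is an almost normal path at every $z\in\Omega$.*

**Proof.** Put $\varepsilon_n=\rho(w_n)$ and $\delta_n=\|w_n-z\|^2-\|w_{n+1}-z\|^2$. Taking $v=z$ in (7) gives $0\le s_n\varepsilon_n\le\delta_n$. So the sequence is bounded and $\sum_n\delta_n<\infty$. If $\rho(v)\le\varepsilon_n$, then (6) and (7) give

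$$2\langle w_n-w_{n+1},v-z\rangle\le\delta_n+(\kappa-1)s_n\varepsilon_n\le\kappa\delta_n.$$

Hence $\sum_n\sigma_n<\infty$. □

The key step is that every $\kappa$-sequence started near a late point of such a path must follow the rest of the path.

**Lemma 6.** *Let $\{u_n\}$ be an almost normal path at $z$ with levels $\varepsilon_n$. Let $\kappa\ge1$ and $0<r\le1$. The following holds for all sufficiently large $N$. For every $\kappa$-sequence $\{w_m\}$ with $\|w_0-u_N\|<r/2$, there are indices $m(N)\le m(N+1)\le\cdots$ such that*

$$\|w_{m(n)}-u_n\|<r\quad\text{and}\quad\rho(w_{m(n)})\le\kappa\varepsilon_n\qquad(n\ge N).$$

**Proof.** Put

$$M=\max\Big\{\kappa,\ 1+\sup_n\|u_n-z\|\Big\},\qquad \beta_n=\|u_n-z\|^2-2M\sum_{k\ge n}\sigma_k.$$

Suppose that $\|v-z\|\le M$ and $\rho(v)\le M\varepsilon_n$. By (5), the point $z+(v-z)/M$ is admissible in the definition of $\sigma_n$. Hence (6) yields

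$$\|u_{n+1}-v\|^2\le\|u_n-v\|^2+\beta_{n+1}-\beta_n. \tag{8}$$

The choice $v=u_n$ shows that $\{\beta_n\}$ is nondecreasing. It is bounded, so it has a limit $\beta$. Let $N$ be any index with $\beta-\beta_N\le r^2/2$.

Given $\{w_m\}$, put $m(N-1)=0$. For $n\ge N$, let $m(n)$ be the least $m\ge m(n-1)$ with $\rho(w_m)\le\kappa\varepsilon_n$. It exists because $\rho(w_m)\to0$.

If $m(n-1)\le m<m(n)$, then $\rho(w_m)>\kappa\rho(u_n)$. By (7) with $v=u_n$, none of these steps increases the distance to $u_n$. Therefore

$$\|w_{m(n)}-u_n\|\le\|w_{m(n-1)}-u_n\|. \tag{9}$$

Next, $\|w_{m(n)}-z\|\le\|w_0-z\|\le M$ and $\rho(w_{m(n)})\le M\varepsilon_n$. So (8) applies to $v=w_{m(n)}$:

$$\|w_{m(n)}-u_{n+1}\|^2\le\|w_{m(n)}-u_n\|^2+\beta_{n+1}-\beta_n. \tag{10}$$

Using (9) and (10) alternately, we obtain

$$\|w_{m(n)}-u_n\|^2\le\|w_0-u_N\|^2+\beta_n-\beta_N<r^2.\qquad\square$$

**Theorem 1.** *Every consistent MSSEP is of exactly one of the following types.*

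**Type I.** *For every $\kappa$, every $\kappa$-sequence converges strongly to a solution.*

**Type II.** *For every $z\in\Omega$, every neighborhood $U$ of $z$, every $\kappa\ge1$ and every $\eta\in(0,1)$, there is an open ball $V\subseteq U\setminus\Omega$ such that every $\kappa$-sequence starting in $V$ satisfies*

$$d(w_n,\Omega)\ge(1-\eta)\,d(w_0,\Omega)\qquad\text{for all }n.$$

*Moreover, for any fixed $z\in\Omega$, the problem is of type I if and only if every almost normal path at $z$ converges strongly.*

**Proof.** Fix $z\in\Omega$. Suppose first that all almost normal paths at $z$ converge strongly. A $\kappa$-sequence that meets $\Omega$ is eventually constant, and Lemma 5 covers all the others. So the problem is of type I.

Suppose now that some almost normal path $\{u_n\}$ at $z$ does not converge strongly. We prove the assertion of type II at this point $z$. Choose $R\in(0,1]$ so that $U$ contains the open ball of radius $2R$ about $z$. By Remark 1, we may assume that $\|u_n-z\|\le R$ for all $n$. Since $\{u_n\}$ is not a Cauchy sequence, there is $r_0\in(0,1]$ such that each of its tails has diameter greater than $3r_0$.

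Apply Lemma 6 with the constants $2\sqrt2$ and $r_0$. Let $\{p_m\}$ be a run of Algorithm 1 with $\lambda_n\equiv2$ that starts at $u_N$, for a large $N$. If $\{p_m\}$ converged strongly, so would $\{p_{m(n)}\}$. Then the late tails of $\{u_n\}$ would have diameter less than $3r_0$, a contradiction. Hence

$$D=\lim_{m\to\infty}d(p_m,\Omega)>0.$$

Also $\|p_m-z\|\le R$ for all $m$, and $\{p_m\}$ is an almost normal path at $z$ by Lemma 5.

Choose $r\in(0,R]$ with $D-r\ge(1-\eta)(D+r)$. Apply Lemma 6 again, now to the path $\{p_n\}$ with the given $\kappa$ and this $r$. Take $N$ so large that also $d(p_N,\Omega)\le D+r/2$. Let $V$ be the open ball of radius $r/2$ about $p_N$. Then $V\subseteq U\setminus\Omega$.

A $\kappa$-sequence starting in $V$ satisfies $d(w_0,\Omega)\le D+r$ and

$$d(w_{m(n)},\Omega)\ge D-r>0,\qquad\rho(w_{m(n)})\to0.$$

Thus $m(n)$ is not eventually constant, and so $m(n)\to\infty$. Since $d(w_m,\Omega)$ is nonincreasing,

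$$d(w_m,\Omega)\ge D-r\ge(1-\eta)\,d(w_0,\Omega)\qquad\text{for all }m.$$

This is the assertion of type II at $z$. It excludes type I, because a $2\sqrt2$-sequence starts at every point. We have therefore proved the last statement of the theorem. If type I fails, there is a nonconvergent path at every $z\in\Omega$, and so type II holds. □

Together with Lemma 4, this answers our question.

**Corollary 1.** *Consider a consistent MSSEP. Fix $\bar\lambda<4$ and the parameters in (2) and (3). The following are equivalent.*

*(a) The problem is of type I.*

*(b) Under every pairing, every run of Algorithm 1, of (2) and of (3) converges strongly.*

*(c) For one of these methods, one pairing and one solution $z$, the initial points that admit a strongly convergent run are dense in a neighborhood of $z$.*

*If these conditions fail, every neighborhood of every solution contains an open ball from which no run of the three methods, under any pairing, converges strongly.*

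**Proof.** By Lemma 4, all runs are $\kappa$-sequences for one common $\kappa$. So (a) implies (b), which implies (c). If (a) fails, Theorem 1 gives the last assertion, and this contradicts (c). □

Condition (a) involves no parameters. Thus the relaxation sequence, the step sizes, the weights and the breaking of ties are as irrelevant as the pairing.

**Corollary 2.** *Let $C_1,\dots,C_t$ be closed convex subsets of a Hilbert space with a common point. If one of the following methods converges strongly from every initial point, then all of them do:*

- *cyclic projections, in any fixed order;*
- *averaged projections, with any fixed positive weights summing to one;*
- *projections onto a remotest set, with ties broken in any way.*

**Proof.** Apply Corollary 1 with $H_2=H_3=\{0\}$, $\gamma=1$ and $\lambda_n\equiv2$. The residual $\rho$ does not depend on the order of the sets. □

Next we show that the type is a local property.

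**Theorem 2.** *Let two MSSEPs on the same space $H_1\times H_2$ have a common solution $z$. Suppose that their residuals satisfy $c^{-1}\rho\le\rho'\le c\rho$ on a neighborhood of $z$, for some $c\ge1$. Then the two problems have the same type.*

**Proof.** Let the inequalities hold for $\|w-z\|\le R$, where $0<R\le1$. Suppose that the first problem is of type II. By Theorem 1 and Remark 1, it has a nonconvergent almost normal path $\{u_n\}$ at $z$ inside this ball, with levels $\varepsilon_n$. Then $\rho'(u_n)\le c\varepsilon_n$.

Put $\theta=R/c^2$. If $\|v-z\|\le1$ and $\rho'(v)\le c\varepsilon_n$, then (5) for $\rho'$ gives

$$\rho(z+\theta(v-z))\le c\,\theta\rho'(v)\le\varepsilon_n.$$

Hence $\langle u_n-u_{n+1},v-z\rangle\le\sigma_n/\theta$. So $\{u_n\}$ is an almost normal path for the second problem, with levels $c\varepsilon_n$, and that problem is of type II. The converse follows by symmetry. □

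**Remark 2.** Near a point of a closed convex set, the distance to the set depends only on the part of the set near that point. So the sets may be changed outside a neighborhood of one solution without changing the type. In particular, a constraint may be deleted if *some* solution lies in its interior, even though it may be active at the limits of the runs.

**Remark 3.** Known convergence theorems for (2) or (3) now pass to Algorithm 1. For example, an orbit $\{T^nw\}$ of an odd nonexpansive map on $H$ converges strongly if $T^nw-T^{n+1}w\to0$ [6]. If the sets $S_i$ are symmetric about a solution, this applies to (3) after a translation. Hence Algorithm 1 converges strongly in that case, for arbitrary $A$ and $B$. By Remark 2, symmetry near one solution is enough. For remotest projections without the operator $G$, see [7].

The product formulation contains a second arbitrary choice, namely the unit in which $y$ is measured. Unlike the pairing, this choice can change the type. Our construction uses a slowly rotating ray, an idea taken from [9,10].

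**Theorem 3.** *There are a closed convex cone $C_1$ and bounded operators $A,B$ such that, for $\mu>0$, the problem*

$$\text{find } x\in C_1,\ y\in Q_1=H_2\quad\text{with}\quad Ax=B(\mu y)$$

*is of type II if $\mu=1$ and of type I if $\mu\ne1$.*

**Proof.** *Step 1: the data.* Let $X$ be the Hilbert direct sum of planes $E_k=\mathbb R^2$, $k\ge1$. In $E_k$ put $e_k=(1,1)$ and $f_k=(2,-1)$, and write $u=\sum_k(a_ke_k+b_kf_k)$. For $k\ge1$ and $0\le m\le2^k$, let $K_{k,m}$ be the closed convex cone defined by

$$a_i=0\ \ (i<k),\qquad b_i=0\ \ (i\le k),$$
$$(a_k,a_{k+1})\in\Big\{r(\cos\varphi,\sin\varphi):\ r\ge0,\ \frac m{2^k}\cdot\frac\pi2\le\varphi\le\frac\pi2\Big\}.$$

In lexicographic order these cones form a decreasing sequence $K_1\supseteq K_2\supseteq\cdots$ with intersection $\{0\}$. We call the cones $K_{k,0},\dots,K_{k,2^k}$ *stage $k$*. Put $K_0=X$ and

$$F(u)=\max_{j\ge0}2^{-j^2}d(u,K_j).$$

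This function is convex, positively homogeneous and $1$-Lipschitz. Let $T:X\to\ell^2$ take the second Cartesian coordinate in each plane. Define

$$H_1=X\times\mathbb R,\qquad H_2=\ell^2,\qquad H_3=\ell^2\times\mathbb R,$$
$$C_1=\{(u,\zeta):\zeta\ge F(u)\},\qquad A(u,\zeta)=(Tu,\zeta),\qquad By=(y,0).$$

Fix $\mu$ and let $G=[A,-\mu B]$. Then $\Omega=\{0\}$, the operator $G$ is onto, and $Ju=(u,0,Tu/\mu)$ is an isomorphism of $X$ onto $\ker G$. The planes $JE_k$ are mutually orthogonal, and

$$\langle Je_k,Jf_k\rangle=1-\mu^{-2}. \tag{11}$$

Let $P_j$ be the projection of $H$ onto $JK_j$, and put

$$\Phi(w)=\max_{j\ge0}2^{-j^2}d(w,JK_j).$$

The functions $\rho$ and $\Phi$ are comparable on $\ker G$, because

$$F(u)/\sqrt2\le\rho(Ju)\le F(u)\le\Phi(Ju)\le\|J\|F(u).$$

Both are Lipschitz, and both are bounded below by a positive multiple of $d(w,\ker G)$. Comparing $w$ with $P_{\ker G}w$, we obtain $c^{-1}\rho\le\Phi\le c\rho$ on all of $H$, for some $c\ge1$.

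*Step 2: an auxiliary method.* Consider $w_{n+1}=P_{j(n)}w_n$, where $j(n)$ attains the maximum in $\Phi(w_n)$. With $j=j(n)$, Lemma 1(ii) gives

$$\|w_{n+1}-v\|^2\le\|w_n-v\|^2-2^{j^2}d(w_n,JK_j)\big(\Phi(w_n)-2\Phi(v)\big).$$

The cones are nested, so $j(n)$ increases strictly as long as $w_n\ne0$. Also $\Phi(w_n)\le2^{-j(n)^2}\|w_0\|$, and hence $\Phi(w_n)\to0$. So every run is a $\kappa$-sequence with $\kappa=2c^2$.

If an index $j<j(n)$ is skipped, the choice of $j(n)$ gives

$$\|w_n-P_jw_n\|\le2^{j^2-j(n)^2}\|w_n\|\le4^{-j}\|w_n\|.$$

Put $\ell_i(w)=\lim_{j\to\infty}\|P_j\cdots P_{i+1}w\|$. Projections are nonexpansive, so the errors caused by the skipped indices at most add up. Therefore

$$\Big|\lim_{n\to\infty}\|w_n\|-\ell_i(w_N)\Big|\le4^{-i}\|w_N\|\qquad\text{whenever }w_N\in JK_i. \tag{12}$$

*Step 3: the case $\mu=1$.* By (11), the vectors $Je_k,Jf_k$ form an orthogonal system, and all $Je_k$ have the same length. Start from a positive multiple of $Je_k$, which lies in $JK_{k,0}$. Each of the next $2^k$ projections turns it through the angle $2^{-k}\pi/2$ and multiplies its length by the cosine of this angle. The result is a positive multiple of $Je_{k+1}$, and the length has been multiplied by

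$$\cos^{2^k}(2^{-k}\pi/2)\ge1-2^{-k}\pi^2/8.$$

Take $w_0=Je_3$, and let $i\ge1$ be the index of $K_{3,0}$. Then

$$\ell_i(w_0)\ge(1-\pi^2/32)\|w_0\|>\tfrac12\|w_0\|.$$

By (12), $\lim_n\|w_n\|\ge\|w_0\|/4$. So the problem is not of type I.

*Step 4: the case $\mu\ne1$.* The angle $\vartheta$ between $Je_k$ and $Jf_k$ does not depend on $k$, and $\sin\vartheta<1$ by (11). We claim that $\ell_i(w)=0$ for all $i$ and all $w\in\ker G$. Since $\ell_i$ is $1$-Lipschitz, we may assume that $w\in JE_1+\dots+JE_k$, with $k$ so large that stage $k$ begins after index $i$.

If a closed convex cone contains a closed subspace, then projecting onto the cone leaves the orthogonal component along that subspace unchanged. The cones of stage $l$ contain the line $\mathbb Rf_{l+1}$ and the planes $E_{l+2},E_{l+3},\dots$. So the vector still lies in $JE_1+\dots+JE_k$ when stage $k$ begins. When that stage ends, it lies in $JE_{k+1}$ and is orthogonal to $Jf_{k+1}$.

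The next cone $JK_{k+1,0}$ is the orthogonal sum of the ray $\mathbb R_+Je_{k+1}$ and a cone in the later planes. Projecting onto it therefore multiplies the length by at most $\sin\vartheta$. The same happens after every later stage, and the claim follows.

Now take any run of the auxiliary method that does not reach $0$. By (12) and the claim,

$$\lim_{n\to\infty}\|w_n\|\le4^{-j(N-1)}\|w_0\|\qquad\text{for every }N\ge1.$$

So $w_n\to0$. Thus a strongly convergent $2c^2$-sequence starts at every point, and the problem is of type I by Theorem 1. □

**Remark 4.** By Corollary 1, the problem with $\mu=1$ shows that weak convergence in Theorem 1 of [3] cannot be improved to strong convergence. This holds already for $t=1$ and for every admissible sequence $\{\lambda_n\}$.

## 4. An Example

Corollary 1 concerns all initial points together. We now show that, at one initial point, exchanging two sets can turn failure of strong convergence into termination after two steps.

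Take $E$, $K$ and $u_0$ from Lemma 3. Let $H_1=\ell^2\times\mathbb R^2$, with points $x=(u,a,b)$, and let $H_2=\mathbb R^2$. Take $A=B=0$ and $\lambda_n\equiv2$, so that Algorithm 1 projects onto the remotest $S_i$. Put

$$C_1=\{\|u\|\le a\},\qquad C_2=\{u\in E,\ 2a+b\ge0\},\qquad C_3=\{u\in K,\ b\le2a\},$$
$$Q_1=\mathbb R^2,\qquad Q_2=\{0\}\times\mathbb R,\qquad Q_3=\mathbb R\times\{0\}.$$

Start from $x_0=(u_0,-25,0)$ and $y_0=(60,30)$.

All sets contain the origin, so $d(x_n,C_i)\le\|x_0\|<26$ throughout. We have $60^2>30^2+26^2$ and $30>26$. Hence, under any pairing, the first step selects the product containing $Q_2$, the second selects the product containing $Q_3$, and $y_2=0$.

*The identity pairing.* The first two steps give

$$x_1=(P_Eu_0,-5,10),\qquad x_2=(P_KP_Eu_0,3,6).$$

From then on $(a,b)=(3,6)$ satisfies both linear inequalities, and $\|u\|\le1<a$. So the algorithm alternates between $P_E$ and $P_K$ in the first component. By Lemma 3, it does not converge strongly.

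*The pairing that exchanges $Q_1$ and $Q_2$.* The first step projects $x_0$ onto $C_1$. Since $\langle u_0,u\rangle-25a\le0$ on $C_1$, this gives $x_1=0$. Hence $w_2=0$, and the algorithm stops at a solution.

This problem is of type II. By Corollary 1, the second pairing therefore also fails to converge strongly on some open ball of initial points.

## 5. Conclusions

For a consistent MSSEP, the pairing can change an individual run of Algorithm 1 completely, but it cannot change whether all runs converge strongly. That property is shared with the methods (2) and (3), and it is determined by the residual, up to a bounded factor, near any one solution. It can, however, depend on the relative scale of the two unknowns. A convergence theorem valid for all initial points, or a counterexample, therefore needs to be established for only one of these methods.
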